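\documentclass[reqno,letterpaper,10pt]{amsart}
\usepackage{amsmath,amssymb,fullpage,algorithm,algorithmic}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\DW}{\mathit{DW}}
\newcommand{\SF}{\mathit{SF}}

\begin{document}

\title[Linear time solvability of the $k$-neighbour TSP]{Linear time solvability of the $k$-neighbour Travelling Salesman Problem for fixed $k$: from Halin graphs to two dichotomies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the $k$-neighbour Travelling Salesman Problem, TSP($k$), a tour pays for each of its edges and for each pair of edges lying on a common subpath with at most $k$ edges. Woods, Punnen and Stephen solved TSP(3) on Halin graphs in linear time and outlined an extension to larger $k$. We introduce a configuration called a \emph{fork} and solve TSP($k$) in $(ws^k)^{O(w)}n$ time on every graph of treewidth at most $w$ whose forks have order at most $s$, where $s\ge2$. Halin graphs have $w=3$ and $s=2$. When the costs are given in a table with unit time access, two dichotomies follow for deterministic algorithms. On a class of bounded treewidth definable in monadic second-order logic, TSP($k$) with fixed $k\ge2$ takes $O(n)$ time if the forks of length at most $k$ have bounded order, and requires $\Omega(n^2)$ time otherwise. On a minor-closed class, it takes $2^{O(k)}n$ time if the class omits some double wheel and some split fan, and requires $\Omega(n^2)$ time for every $k\ge2$ otherwise. We also show that dynamic programs built from sums and minima need $\Omega(1.5^k)$ operations on certain Halin graphs with $O(k^3)$ vertices.
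\end{abstract}

\maketitle

\section{Introduction}

The Travelling Salesman Problem (TSP) asks for a cheapest Hamiltonian cycle, or \emph{tour}, of a graph with costs on its edges. In several applications the cost of an edge also depends on the edges used shortly before it. Turning costs for vehicles are one example~\cite{Aggarwal}, and Markov models in bioinformatics are another~\cite{Jager}.

Let $G=(V,E)$ be a simple graph on $n\ge3$ vertices and let $\mathcal F$ be its set of tours, viewed as edge sets. Each edge $e$ has a nonnegative cost $c(e)$, and each unordered pair of distinct edges has a nonnegative cost $q(e,f)$. For $k\ge2$ and $\tau\in\mathcal F$, let $\delta(k,\tau)$ be the set of pairs of distinct edges that lie on a common subpath of $\tau$ with at most $k$ edges. The \emph{$k$-neighbour TSP} is
\begin{eqnarray*}
TSP(k): &\textrm{Minimize}& \sum_{\{e,f\}\in\delta(k,\tau)}q(e,f)+\sum_{e\in\tau}c(e)\\
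&\textrm{Subject to}& \tau\in\mathcal F.
\end{eqnarray*}
Throughout, the costs are stored in a table, and reading an entry or performing an arithmetic operation takes unit time. A linear time algorithm can therefore inspect only a small part of the table.

Cornu\'ejols, Naddef and Pulleyblank~\cite{CNP} solved the ordinary TSP on Halin graphs in linear time. The closest work to ours is that of Woods, Punnen and Stephen~\cite{WPS}, whose main result is an $O(n)$ algorithm for TSP(3) on Halin graphs. They also state a bound of $O(n2^{(k-1)/2})$ for general $k$, with the details omitted, and discuss polynomial time solvability on graphs assembled along $3$-edge cutsets. Woods and Punnen~\cite{WP} study TSP(2) over several special families of tours. Treewidth alone does not explain these results. Bellitto et al.~\cite{Bellitto} proved that finding a tour which avoids forbidden transitions, a special case of TSP(2), is W[1]-hard when parameterized by treewidth.

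In this paper we isolate the property of Halin graphs that is responsible for linear time. A \emph{fork of order $s$} is a path with $s$ extensions at each end such that all $s^2$ combinations lie on tours. For $s\ge2$, we solve TSP($k$) in $(ws^k)^{O(w)}n$ time on graphs of treewidth at most $w$ in which the forks of length at most $k$ have order at most $s$ (Theorem~\ref{thm:main}). Neither planarity nor a degree bound is needed. The case $w=3$, $s=2$, $k=3$ contains the main theorem of~\cite{WPS}.

The condition on forks is exact in two broad settings. For fixed $k$, on any class of bounded treewidth definable in monadic second-order logic, TSP($k$) has a linear time algorithm if and only if the forks of length at most $k$ have bounded order (Theorem~\ref{thm:mso}). Halin graphs form one such class. On a minor-closed class, it has one if and only if the class omits a double wheel and a split fan, two planar graphs defined in Section~\ref{sec:not}. The running time is then $2^{O(k)}n$, which is polynomial for $k=O(\log n)$ (Theorem~\ref{thm:minor}). In both settings, on every remaining class a deterministic algorithm must read $\Omega(n^2)$ entries of the table, for infinitely many $n$. These lower bounds use no complexity hypothesis. They do not address inputs given as lists of nonzero costs.

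Our $2^{O(k)}n$ bound for Halin graphs has a larger base than the one stated in~\cite{WPS}. Some increase is unavoidable for algorithms which, like ours and the penalty method of~\cite{WPS}, combine linear expressions in the costs by sums and minima. We show that no algorithm of this kind runs in $2^{k/2}n^{O(1)}$ time on Halin graphs (Theorem~\ref{thm:circuit}).

Several ideas come from earlier work. The reformulation by subpaths is from~\cite{WPS}, and recording how partial tours meet a separator is standard~\cite{Cygan}. The principle that one side of a cut has few alternatives when large complete bipartite patterns are absent appears in Gurski and Wanke~\cite{GW}. Gallot, Lhote and Nguyen~\cite{GLN} prove that polynomially growing monadic second-order queries on trees have an integer degree of growth and a matching reparameterization. This suggests a logical route to Theorem~\ref{thm:mso}, but does not supply the single-exponential dependence on $k$ or the excluded minors.

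Section~\ref{sec:not} fixes the notation and Section~\ref{sec:lower} gives the lower bounds. The algorithm is developed in Section~\ref{sec:alg}. Definable classes are treated in Section~\ref{sec:mso} and minor-closed classes in Section~\ref{sec:minor}.

\section{Notations and definitions}\label{sec:not}

We assume that $G$ has no isolated vertex, since otherwise it has no tour. A \emph{fork} of $G$ is a triple $(Q,U,U')$, where $Q$ is a path, possibly a single vertex, and $U,U'$ are nonempty vertex sets of equal size, such that $uQu'$ is a subpath of some tour for every $u\in U$ and $u'\in U'$. In particular, $U$, $U'$ and $V(Q)$ are pairwise disjoint. The \emph{order} of the fork is $|U|$ and its \emph{length} is $|E(Q)|+2$. Let $\phi_k(G)$ be the largest order of a fork of length at most $k$, or $0$ if there is none.

A \emph{Halin graph} is a plane graph formed from a tree, with at least four vertices and none of degree two, and a cycle $C$ through its leaves. Halin graphs are $3$-connected and have treewidth three.

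\begin{lemma}[Woods et al.~{\cite[Theorem 4.1]{WPS}}]\label{lem:cofacial}
In a Halin graph, two consecutive edges of a tour lie on a common face.
\end{lemma}

Thus a tour entering a vertex by a given edge has at most two ways to leave it. Fixing $u\in U$ in the definition of a fork gives the following.

\begin{corollary}\label{cor:halin}
Every Halin graph $H$ satisfies $\phi_k(H)\le2$ for all $k$.
\end{corollary}

For $t\ge3$, the \emph{double wheel} $\DW_t$ consists of a cycle $p_1\cdots p_t$ and two further vertices $v,h$, each adjacent to all the $p_i$. The \emph{split fan} $\SF_t$ consists of a path $p_1\cdots p_{2t}$ and three further vertices $v,h,h'$. Here $v$ is adjacent to all the $p_i$, $h$ to $p_1,\ldots,p_t$, and $h'$ to $p_{t+1},\ldots,p_{2t}$. Both graphs are planar, and each is a minor of the next member of its family.

For $F\subseteq E$, the \emph{boundary} $\partial F$ is the set of vertices incident with both $F$ and $E\setminus F$. A \emph{decomposition of width $b$} is a rooted tree, in which every non-leaf node has two children and the leaves correspond to the edges of $G$, such that $|\partial E_x|\le b$ for every node $x$. Here $E_x$ is the set of edges at or below $x$. We write $O_x=E\setminus E_x$.

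\begin{lemma}\label{lem:dec}
If $G$ has treewidth at most $w$, then a decomposition of width $2w+2$ with $O(wn)$ nodes, and all its boundaries, can be found in $2^{O(w)}n$ time.
\end{lemma}

\begin{proof}
Korhonen's algorithm~\cite{Korhonen} finds a tree decomposition of width at most $2w+1$ in this time. Root it, and attach each of the at most $wn$ edges as a leaf to a bag containing its ends. Delete the subtrees containing no edge, replace each node with more than two children by a binary tree, and suppress the nodes with one child. Each $\partial E_x$ lies in one bag. The boundaries are computed from the leaves upwards by counting the edges of $E_x$ at each boundary vertex.
\end{proof}

\section{Lower bounds for TSP($k$)}\label{sec:lower}

\subsection{Graphs with large forks}

A fork exhibits many costs that cannot be left unread.

\begin{theorem}\label{thm:read}
Let $\phi_k(G)\ge s\ge1$. A deterministic algorithm that finds an optimal tour for TSP($k$) on $G$ must read at least $s^2-4$ entries of $q$ on some input with $0$-$1$ costs.
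\end{theorem}

\begin{proof}
Take a fork $(Q,U,U')$ of order $s$ and length at most $k$, where $Q$ runs from $v$ to $v'$. Run the algorithm with $c\equiv0$ and $q\equiv1$, so that all tours have the same cost, and let $\tau$ be its output. At most four of the $s^2$ pairs $\{uv,v'u'\}$ are contained in $\tau$. Suppose one of the others is not read, and lower its cost to $0$. The algorithm still returns $\tau$, whose cost is unchanged. But a tour containing $uQu'$ is now cheaper.
\end{proof}

\begin{corollary}\label{cor:obs}
For every $k\ge2$, a deterministic algorithm for TSP($k$) must read $\Omega(n^2)$ entries on double wheels, and also on split fans.
\end{corollary}

\begin{proof}
For $1\le i<j\le t$, with indices modulo $t$, the graph $\DW_t$ has the tour
\[
v,\ p_i,p_{i+1},\ldots,p_{j-1},\ h,\ p_{i-1},p_{i-2},\ldots,p_j,\ v.
\]
For $1\le i\le t-1$ and $t+2\le j\le2t$, the graph $\SF_t$ has the tour
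\[
v,\ p_i,p_{i-1},\ldots,p_1,\ h,\ p_{i+1},\ldots,p_{j-1},\ h',\ p_{2t},p_{2t-1},\ldots,p_j,\ v.
\]
Taking $Q=v$ gives $\phi_2(\DW_t)\ge\lfloor t/2\rfloor$ and $\phi_2(\SF_t)\ge t-1$.
\end{proof}

\subsection{The dependence on $k$ for Halin graphs}

A \emph{min-plus circuit} for $(G,k)$ is an acyclic network whose sources hold linear forms in the costs and whose gates each take the sum or the minimum of two earlier values. Its output must equal the optimal value of TSP($k$) on $G$ for all nonnegative costs. For a fixed graph, the penalty recursion of~\cite{WPS} is such a circuit once its infinite entries are discarded. So is our recursion~\eqref{eq:rec}.

We use a theorem of Kaibel and Weltge~\cite{KW}: a polytope which maps linearly onto
\[
\mathrm{COR}(N)=\mathrm{conv}\{\xi\xi^{T}:\xi\in\{0,1\}^N\}
\]
has at least $1.5^N$ facets. The passage from dynamic programs to polytopes follows Martin, Rardin and Campbell~\cite{MRC}. Fans are used as choice gadgets in~\cite{WPS}, and copying an assignment along a sequence of gadgets is familiar from~\cite{LMS}.

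\begin{theorem}\label{thm:circuit}
For every $k\ge18$ there is a Halin graph $H$ with $O(k^3)$ vertices such that every min-plus circuit for $(H,k)$ has at least $\frac12\cdot1.5^{k-17}$ gates.
\end{theorem}

\begin{proof}
Let $r=\lfloor k/6\rfloor-2$ and $N=6r\ge k-17$. Divide $N$ Boolean variables into three groups $Y_0,Y_1,Y_2$, indexed modulo $3$, each consisting of $r$ pairs.

We first construct the tree of $H$. A \emph{register} is a vertex, its centre, with five leaf children joined to it by spokes $t_1,\ldots,t_5$. A \emph{row} for a group is a sequence of $r$ registers, one for each pair. A \emph{socket} of a vertex is a pair of consecutive leaf children. Start with a root, from which three paths, called legs $0,1,2$, descend. Leg $\ell$ has a vertex $z_{xy}$ for every $x\in Y_\ell$ and $y\in Y_{\ell+1}$. On the left of the leg, attach to $z_{xy}$ the centres of a row for $Y_\ell$ and a socket. On the right, attach the centres of a row for $Y_{\ell+1}$ and a socket. Give the root one socket.

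The cycle $C$ runs down the left side and up the right side of each leg in turn, and then through the socket of the root. In this direction, all rows for a group list its pairs in the same order, and each row is followed by its socket. The rows for each group are consecutive along $C$. The resulting Halin graph has $O(r^3)$ vertices.

Call a tour \emph{regular} if it uses no edge between two non-leaf vertices of the tree, and no two edges joining a vertex $z_{xy}$ to different sockets. Such a tour must enter and leave each register through $C$. Hence the regular tours are exactly those obtained from $C$ by inserting each centre between two consecutive leaves of its register, and each other non-leaf vertex into one of its sockets.

In a register for the pair $(x,x')$, say that $t_2$ \emph{shows} $x=1$, $t_4$ shows $x=0$, $t_3$ shows $x'=1$, and $t_1,t_5$ show $x'=0$. A regular tour uses two consecutive spokes. Exactly one of them shows a value of each variable, and the four choices give the four assignments. Call a regular tour \emph{consistent} if it contains none of the following pairs:
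\begin{enumerate}
\item two spokes showing opposite values of a variable in consecutive rows for its group;
\item an edge from $z_{xy}$ to its left socket, and a spoke of its left row showing $x=1$;
\item the edge of $C$ within the left socket of $z_{xy}$, and a spoke of its left row showing $x=0$.
\end{enumerate}
Consistent tours correspond bijectively to assignments of the $N$ variables, with $z_{xy}$ in its right socket exactly when $x=1$.

Let $\chi(\tau)$ be the incidence vector of the edges of $\tau$ and the pairs in $\delta(k,\tau)$, and let $\Pi$ be the convex hull of these vectors. In a regular tour, a row with its socket occupies at most $6r+3$ consecutive vertices. Corresponding registers of consecutive rows lie within $6r+12\le k$ consecutive vertices. So each listed pair belongs to $\delta(k,\tau)$ whenever a regular tour $\tau$ contains both its edges. The consistent tours therefore span a face of $\Pi$, obtained by setting certain coordinates to zero.

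On this face, each variable and each product of two variables is a sum of coordinates. For $x$, sum over the spokes of a fixed row which show $x=1$. For distinct $x,y$ in one group, sum over the pairs of spokes of a fixed row which show $x=1$ and $y=1$. For $x\in Y_\ell$ and $y\in Y_{\ell+1}$, sum over the pairs formed by a fixed edge from $z_{xy}$ to its right socket and a spoke of its right row showing $y=1$. Thus a face of $\Pi$ maps linearly onto $\mathrm{COR}(N)$.

Now take a circuit with $g$ gates, and put a nonnegative variable on each of its $2g$ wires. The \emph{load} of a source or gate is the sum of the variables on its outgoing wires, plus one at the output. At a sum gate, require each incoming variable to equal the load. At a minimum gate, require the two incoming variables to add up to the load. This defines a polytope with at most $2g$ facets. Map each of its points to the sum of the coefficient vectors of the sources, weighted by their loads, and call the image $\Pi'$.

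Fix a cost vector. At each gate, load times value is at most the weighted sum of the incoming values. Equality holds everywhere when each minimum gate sends its whole load to a cheapest input. Summing over the gates shows that the minimum cost over $\Pi'$ is the output of the circuit. Hence $\Pi$ and $\Pi'$ have equal minima for all nonnegative costs, and so have the same sum with the nonnegative orthant. The sum of all coordinates is constant on $\Pi$, so $\Pi$ is the face of $\Pi'$ which minimizes this sum. It follows that a polytope with at most $2g$ facets maps linearly onto $\mathrm{COR}(N)$, and $2g\ge1.5^N$.
\end{proof}

Since $1.5>\sqrt2$, circuits of size $2^{k/2}n^{O(1)}$ do not exist for all Halin graphs. The theorem says nothing about algorithms of other kinds.

\section{TSP($k$) on graphs of bounded treewidth}\label{sec:alg}

Throughout this section, $\phi_k(G)\le s$ for a given integer $s\ge2$, and a decomposition of width $b$ is fixed. We may assume $k\le\lfloor n/2\rfloor+1$, since lowering $k$ to this value preserves the objective function and does not increase $\phi_k(G)$. In particular, $k\le n-1$.

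We begin with the reformulation used in~\cite{WPS}. A \emph{window} of a tour is a subpath with $k$ edges. For a window $\omega=(e_1,\ldots,e_k)$ put
\begin{equation}\label{eq:window}
q(\omega)=\frac1k\sum_{i=1}^kc(e_i)+\sum_{1\le i<j\le k}\frac{q(e_i,e_j)}{m_{j-i}},\qquad
m_d=\begin{cases}k-d&\text{if }d<n/2,\\2&\text{if }d=n/2.\end{cases}
\end{equation}
Each edge of a tour lies in $k$ windows, and two edges at cyclic distance $d\le k-1$ lie together in $m_d$ windows. Hence the cost of a tour is the sum of the costs of its windows.

A window which crosses a boundary may continue in an unbounded number of ways on one side, so we cannot store all its continuations. We will store a continuation only when it has few alternatives, and do so on both sides of every boundary. The bound on forks will ensure that each window is fully known at some node.

\subsection{Partial tours and records}

A \emph{partial tour} on $F\subseteq E$ is a set $S\subseteq F$ such that
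\begin{enumerate}
\item $S$ is a single cycle or a possibly empty union of vertex-disjoint paths, and
\item every vertex all of whose edges lie in $F$ has degree two in $S$.
\end{enumerate}
The ends of the paths lie in $\partial F$. The partial tours on $E$ are the tours. If $F'\subseteq F$, then $S\cap F'$ is a partial tour on $F'$.

Call a path \emph{short} if it has at most $2k$ edges, and \emph{long} otherwise. The \emph{type} of $S$ specifies whether $S$ is a cycle, the degree in $S$ of each vertex of $\partial F$, the two ends of each path, which paths are short, and the lengths of the short paths. We consider only types that occur. If $|\partial F|\le b$, there are $(bk)^{O(b)}$ of them.

For an end $v$ of a path, the \emph{slot} $(v,i)$ is the $i$th edge position on the path, counted from $v$. On a long path we allow $i\le k$. On a short path we allow every position, and identify the two names of the same position. The slots depend only on the type. A \emph{stub} is a set of slots $\{(v,1),\ldots,(v,i)\}$, and a \emph{probe} is a possibly empty union of stubs. If $|\partial F|\le b$, a type has at most $(2k+1)^b$ probes.

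The \emph{view} of $S$ on a probe assigns to each slot of the probe the edge of $S$ which fills it. A probe of a type $\pi$ is \emph{tame} if the partial tours of type $\pi$ on $F$ have at most $s^k$ different views on it. Otherwise it is \emph{wild}. A probe contained in a tame probe is tame.

\begin{lemma}\label{lem:glue}
Let $F$ be the disjoint union of $F_1$ and $F_2$, and let $S_i$ be a partial tour of type $\pi_i$ on $F_i$.
\begin{enumerate}
\item The types $\pi_1,\pi_2$ determine whether $S_1\cup S_2$ is a partial tour on $F$ and, if so, its type $\pi$.
\item In that case, for each probe $P$ of $\pi$ they determine probes $P_i$ of $\pi_i$ and a bijection from $P$ to the disjoint union of $P_1$ and $P_2$, such that corresponding slots hold the same edge.
\item If $P$ is tame, then so are $P_1$ and $P_2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Every vertex incident with both $F_1$ and $F_2$ lies in both boundaries, and $\partial F\subseteq\partial F_1\cup\partial F_2$. The types give the degree in $S_1\cup S_2$ of every vertex of $\partial F_1\cup\partial F_2$, and the degree conditions at all other vertices are inherited from $S_1$ and $S_2$. If no degree exceeds two, the components of the union arise by joining paths at common ends, as prescribed by the types. This proves (1).

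A stub of the union passes through a sequence of paths of $S_1$ and $S_2$, entering each at an end. If the stub lies on a short path, all these paths are short. Otherwise the stub has at most $k$ edges. In both cases each piece is a stub of $\pi_1$ or $\pi_2$, and the types determine the pieces. This proves (2).

Finally, $S_1$ and $S_2$ can be varied independently within their types. So the number of views on $P$ is at least the product of the numbers of views on $P_1$ and $P_2$, which proves (3).
\end{proof}

The \emph{record} of a partial tour consists of its type and its view on the union of all tame probes. When $|\partial F|\le b$, this union consists of at most $b$ tame stubs, one for each end. The number of records on $F$ is then at most
\begin{equation}\label{eq:count}
\Lambda=(bk)^{O(b)}s^{kb}.
\end{equation}
By Lemma~\ref{lem:glue}, the records $r_1,r_2$ of $S_1,S_2$ determine the record of $S_1\cup S_2$. We denote it by $r_1\oplus r_2$, and leave it undefined if the union is not a partial tour.

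Call the sets $E_x$ and $O_x$ \emph{sides}. If $x$ has children $y$ and $z$, we have the disjoint unions
\begin{equation}\label{eq:split}
E_x=E_y\cup E_z,\qquad O_y=E_z\cup O_x,\qquad O_z=E_y\cup O_x.
\end{equation}

\begin{lemma}\label{lem:compute}
The types, tame probes and records of all sides can be computed in $\Lambda^{O(1)}$ time per side.
\end{lemma}

\begin{proof}
Process the sides $E_x$ from the leaves upwards, and then the sides $O_x$ from the root downwards. The initial sides have at most one edge and are handled directly. Each remaining side is a union~\eqref{eq:split} of two processed sides. Its partial tours are exactly the admissible unions of partial tours on these two sides, so Lemma~\ref{lem:glue}(1) gives its types.

For each probe we keep either the list of all its views or the mark `wild'. Given a probe $P$ of a type $\pi$, examine all pairs $(\pi_1,\pi_2)$ which produce $\pi$. If a corresponding $P_1$ or $P_2$ is wild, so is $P$. Otherwise the views on $P$ are obtained by taking the product of the two lists for each pair, and removing duplicates. This decides whether $P$ is tame. The records of the side are then all the defined values $r_1\oplus r_2$.
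\end{proof}

\subsection{Assigning windows to nodes}

Fix a tour $\tau$ and a window $\omega$ of $\tau$. Let $F$ be a side which does not contain $\omega$. Each component of $\omega\cap F$ has fewer than $k$ edges, and has an end at which $\omega$ leaves $F$. That vertex is an end of a path of $\tau\cap F$. Hence $\omega\cap F$ occupies a probe of the type of $\tau\cap F$. We say that $\omega$ is \emph{wild on $F$} if $\omega\not\subseteq F$ and this probe is wild. The next lemma is the only place where the bound on forks is used.

\begin{lemma}\label{lem:key}
There is no node $x$ such that $\omega$ is wild on both $E_x$ and $O_x$.
\end{lemma}

\begin{proof}
Suppose $x$ is such a node, and write $\omega=v_0v_1\cdots v_k$. Call an index $i$ a \emph{junction} if $0<i<k$ and the two edges of $\omega$ at $v_i$ lie in different sides. Call any other index \emph{inner} or \emph{outer}, according to whether the edges of $\omega$ at $v_i$ lie in $E_x$ or in $O_x$. There is a junction between any inner index and any outer index, and there are at most $k$ indices of each kind.

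Let $A$ range over the partial tours on $E_x$ with the type of $\tau\cap E_x$, and $B$ over those on $O_x$ with the type of $\tau\cap O_x$. By Lemma~\ref{lem:glue}, each $A\cup B$ is a tour. The part of $\omega$ between two successive junctions is a whole short path of one side, whose ends and length are fixed by the type. The first and last parts of $\omega$ are stubs starting at junctions. Therefore the slots occupied by $\omega$ hold a window of $A\cup B$, which we again write as $v_0\cdots v_k$. The vertex $v_i$ is constant at a junction, depends only on $A$ at an inner index, and depends only on $B$ at an outer index. By wildness, the sequence of inner vertices takes more than $s^k$ values, and so does the sequence of outer vertices.

Call $j$ \emph{free} if some value of $(v_0,\ldots,v_{j-1})$ is followed by more than $s$ values of $v_j$. If an inner or outer index is not free, its vertex has at most $s$ values once the earlier vertices of its own kind are given, because the partial tour on the other side can be held fixed. Hence some index is free. Let $j$ be the last one. By symmetry we may assume that $j$ is outer. Choose $B_1,\ldots,B_{s+1}$ which agree at all outer indices below $j$ and give distinct vertices at $j$.

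Let $i<j$ be inner. Suppose $A_1,\ldots,A_{s+1}$ agree at all inner indices strictly between $i$ and $j$ and give distinct vertices at $i$. Then $Q=v_{i+1}\cdots v_{j-1}$ is the same in all the tours $A_\alpha\cup B_\beta$. These tours exhibit a fork of order $s+1$ and length $j-i\le k$, which is impossible. So $v_i$ has at most $s$ values once the inner vertices between $i$ and $j$ are given.

Now reveal the inner vertices with indices below $j$ in decreasing order of index. Then reveal those with indices above $j$, none of which is free, in increasing order. Each step has at most $s$ outcomes. The sequence of inner vertices thus takes at most $s^k$ values, a contradiction.
\end{proof}

Call a node $x$ \emph{heavy} for $\omega$ if $\omega\subseteq E_x$ or $\omega$ is wild on $E_x$. In either case $\omega$ meets $E_x$.

\begin{lemma}\label{lem:home}
Exactly one heavy node $x$ has no heavy child. It has two children $y,z$, and $\omega$ is neither contained in nor wild on any of $E_y$, $E_z$, $O_x$.
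\end{lemma}

\begin{proof}
Consider a union $F=F_1\cup F_2$ in~\eqref{eq:split}. By Lemma~\ref{lem:glue}(3), if $\omega$ is wild on $F_1$ and $\omega\not\subseteq F$, then $\omega$ is wild on $F$. In particular, the parent of a heavy node is heavy. The root is heavy. No leaf is heavy, since $k\ge2$ and a probe on a one-edge side has only one view.

Suppose two siblings $y,z$ are heavy. Then $\omega$ meets both $E_y$ and $E_z$, so it is wild on both. As $\omega\not\subseteq O_y$, wildness on $E_z$ implies wildness on $O_y$. This contradicts Lemma~\ref{lem:key}.

The heavy nodes therefore form a path from the root to a non-leaf node $x$. Its children are not heavy, which gives the claim for $E_y$ and $E_z$. Also $\omega\not\subseteq O_x$. Finally, either $\omega\cap O_x$ is empty or $\omega$ is wild on $E_x$. In both cases $\omega$ is not wild on $O_x$.
\end{proof}

We call this node the \emph{home} of $\omega$ in $\tau$.

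\begin{corollary}\label{cor:local}
Let $x$ have children $y,z$, and let $r',r'',o$ be the records of a tour on $E_y,E_z,O_x$. The total cost of its windows with home $x$ is a function $\gamma_x(r',r'',o)$ of these records, computable in $\Lambda^{O(1)}$ time.
\end{corollary}

\begin{proof}
If the tour lies in one of the three sides, the cost is zero. Otherwise the types describe the tour as a cyclic sequence of $O(b)$ paths. They determine, as sequences of slots, the $O(bk)$ windows contained in none of the three sides. By Lemma~\ref{lem:glue}, they also determine the probes which these windows occupy on $E_y$, $E_z$ and, where applicable, $E_x$. So they determine which windows have home $x$. By Lemma~\ref{lem:home}, each of those windows occupies tame probes on $E_y$, $E_z$ and $O_x$. The records thus give all its edges, and~\eqref{eq:window} gives its cost.
\end{proof}

\subsection{The algorithm}

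A \emph{state} of a node $x$ is a pair $(r,o)$ of records on $E_x$ and $O_x$ for which $r\oplus o$ is defined. At a leaf, put $\beta_x(r,o)=0$ for every state. If $x$ has children $y,z$, put
\begin{equation}\label{eq:rec}
\beta_x(r,o)=\min_{r'\oplus r''=r}\bigl\{\gamma_x(r',r'',o)+\beta_y(r',r''\oplus o)+\beta_z(r'',r'\oplus o)\bigr\},
\end{equation}
where $r'$ and $r''$ range over the records on $E_y$ and $E_z$. Any partial tours with records $r',r'',o$ as in~\eqref{eq:rec} unite to form a tour, so every term is defined.

\begin{algorithm}[H]
\caption{NeighbourTSP($G,c,q,k,s$)}
\begin{algorithmic}
\STATE Find a decomposition of $G$ (Lemma~\ref{lem:dec})
\STATE Compute the types, tame probes and records of all sides (Lemma~\ref{lem:compute})
\IF{the root has no state}
\RETURN `$G$ has no tour'
\ENDIF
\STATE Evaluate~\eqref{eq:rec} from the leaves upwards, storing the minimizers
\STATE Choose a state of the root with least $\beta$, and follow the minimizers down to the leaves
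\RETURN the set of edges used by the records $r$ chosen at the leaves
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $k\ge2$ and $s\ge2$. On graphs $G$ of treewidth at most $w$ with $\phi_k(G)\le s$, TSP($k$) can be solved in $(ws^k)^{O(w)}n$ time.
\end{theorem}

\begin{proof}
Call an assignment of states $(r_x,o_x)$ to all nodes \emph{feasible} if
\[
r_x=r_y\oplus r_z,\qquad o_y=r_z\oplus o_x,\qquad o_z=r_y\oplus o_x
\]
whenever $x$ has children $y,z$. Recursion~\eqref{eq:rec} minimizes $\sum_x\gamma_x(r_y,r_z,o_x)$ over the feasible assignments.

The records of any tour form a feasible assignment. Conversely, given a feasible assignment, let $S$ be the set of edges used by the records $r_x$ at the leaves. Induction from the leaves shows that $S\cap E_x$ is a partial tour with record $r_x$. In particular $S$ is a tour. The empty side has only one record, so induction from the root shows that $S\cap O_x$ has record $o_x$. Thus feasible assignments correspond to tours. Every window has exactly one home, so by Corollary~\ref{cor:local} the minimized sum is the cost of the tour.

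There are $O(wn)$ nodes, and each takes $\Lambda^{O(1)}$ time. With $b=2w+2$ and $k\le s^k$, equation~\eqref{eq:count} gives the stated bound.
\end{proof}

\begin{corollary}\label{cor:halinalg}
TSP($k$) can be solved on Halin graphs in $2^{O(k)}n$ time.
\end{corollary}

\begin{proof}
Use Corollary~\ref{cor:halin} and Theorem~\ref{thm:main} with $w=3$ and $s=2$.
\end{proof}

The same bounds hold for the bottleneck version, which minimizes the largest cost incurred. One lets $q(\omega)$ be the largest edge or pair cost in $\omega$, and replaces the sums in $\gamma_x$ and~\eqref{eq:rec} by maxima.

\section{TSP($k$) on definable graph classes}\label{sec:mso}

Call a class \emph{definable} if it consists of the graphs satisfying a sentence of monadic second-order logic, with quantifiers over vertices, edges and sets of either. Planarity, and the exclusion of a fixed minor, topological minor or subgraph, can be expressed in this way. Halin graphs are definable: they are the planar graphs whose edges split into a spanning tree with no vertex of degree two and a cycle through exactly its leaves.

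A \emph{piece} is a graph without isolated vertices in which some vertices are numbered and designated as its boundary. Each $F\subseteq E$ gives a piece with boundary $\partial F$. We use Courcelle's recognizability theorem~\cite{Courcelle} in the following form. For a definable class $\mathcal G$ and an integer $d$, the pieces with at most $d$ boundary vertices fall into finitely many equivalence classes, such that replacing a piece of a graph by an equivalent piece preserves membership in $\mathcal G$. The proof below shrinks a graph around a fork by the replacement technique of~\cite{Meta}.

\begin{theorem}\label{thm:mso}
Fix $k\ge2$ and a definable class $\mathcal G$ of bounded treewidth.
\begin{enumerate}
\item If $\phi_k$ is bounded on $\mathcal G$, then TSP($k$) can be solved on $\mathcal G$ in $O(n)$ time.
\item Otherwise every deterministic algorithm for TSP($k$) on $\mathcal G$ reads $\Omega(n^2)$ entries of $q$ for infinitely many $n$, even with $0$-$1$ costs.
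\end{enumerate}
\end{theorem}

\begin{proof}
Part (1) follows from Theorem~\ref{thm:main}. For (2), let $s\ge k$ be arbitrary and take $G\in\mathcal G$ with a fork $(Q,U,U')$ of order $s$ and length at most $k$. By Theorem~\ref{thm:read}, it suffices to find a graph in $\mathcal G$ with the same fork and $O(s)$ vertices.

Take a decomposition of $G$ whose width $b$ depends only on $\mathcal G$. The paths $uQu'$ use at most $2s+k$ edges in total. Mark the corresponding leaves, their pairwise lowest common ancestors, and the root. This marks $O(s)$ nodes. For each child $y$ of a marked node, let $F_y=E_y$ if the subtree of $y$ has no marked node. Otherwise let $F_y=E_y\setminus E_{y^*}$, where $y^*$ is the unique highest marked node in that subtree. The nonempty sets $F_y$ partition the edges outside the fork into $O(s)$ pieces, each with at most $2b$ boundary vertices.

Partial tours and types make sense for any piece, with degree two required at the non-boundary vertices. Refine Courcelle's equivalence for $d=2b$ so that equivalent pieces have the same edges between boundary vertices and the same set of types. Since $k$ is fixed, there are still finitely many classes. Replace the pieces $F_y$ one at a time by smallest equivalent pieces.

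Each replacement keeps the graph simple and in $\mathcal G$, and leaves the other boundaries unchanged. If $\tau$ is a tour before the replacement, the new piece has a partial tour of the same type as $\tau\cap F_y$. Together with $\tau\setminus F_y$ it forms a tour, since the degrees and the pairing of the ends are unchanged. So every $uQu'$ remains a subpath of a tour. The final graph consists of the fork and $O(s)$ pieces of bounded size, as required.
\end{proof}

\section{TSP($k$) on minor-closed graph classes}\label{sec:minor}

For minor-closed classes the criterion can be made explicit. We show that the two families in Corollary~\ref{cor:obs} account for all large forks.

Fix $t\ge3$, a graph $G$ with neither $\DW_t$ nor $\SF_t$ as a minor, and a fork $(Q,U,U')$ of any length. Put $G'=G-V(Q)$ and call the vertices of $U\cup U'$ \emph{marked}. For all $u\in U$ and $u'\in U'$, the graph $G'$ has a Hamiltonian path from $u$ to $u'$. Fix one such path $P$. It orders $V(G')$, and we use interval notation for this order.

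Every marked vertex has a neighbour in $Q$. In each minor constructed below, $Q$ is contracted to the vertex $v$. It therefore suffices to find the rest of the minor in $G'$, with a marked vertex contracted into each $p_i$.

A \emph{chain of length $m$} consists of vertices $x_0<\cdots<x_m$ and a set $X$ of at most one vertex outside $[x_0,x_m]$, called the \emph{hub} if present, such that:
\begin{itemize}
\item[(C1)] each \emph{cell} $C_i=(x_{i-1},x_i)$ contains a marked vertex and, if there is a hub, a neighbour of the hub;
\item[(C2)] every edge of $G'-X$ with an end in $(x_0,x_m)$ has both ends in one interval $[x_{i-1},x_i]$.
\end{itemize}
Any consecutive subsequence of the $x_i$, with the same $X$, is again a chain.

\begin{lemma}\label{lem:chain}
For every $m$ there is a number $N(t,m)$ with the following property. If $Z$ is a set of at least $N(t,m)$ marked vertices, then $[\min Z,\max Z]$ contains the vertices $x_0,\ldots,x_m$ of a chain in which every cell meets $Z$.
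\end{lemma}

\begin{proof}
A subset $z_1<\cdots<z_{\ell+1}$ of $Z$ defines \emph{blocks} $D_i=[z_i,z_{i+1})$, for $1\le i\le\ell$. Each block is connected and meets $Z$, and consecutive blocks are adjacent. We pass to a subset three times. Each time, the number of blocks we can guarantee tends to infinity with $|Z|$, at a rate depending only on $t$.

First, colour each quadruple $z<z'<z''<z'''$ of $Z$ according to whether an edge joins $[z,z')$ to $[z'',z''')$. By Ramsey's theorem, pass to a subset on which the colour is constant. If such an edge always exists, all blocks are pairwise adjacent, and $2t+2$ of them give $\SF_t$. Hence only consecutive blocks are adjacent. This remains true for further subsets.

Second, the vertices outside the blocks form at most two subpaths of $P$. Consider the bipartite graph which joins each block to the outside vertices adjacent to it. Suppose it has a matching of size $8t^2$. Then $4t^2$ matched vertices lie on one of the subpaths. By the Erd\H{o}s--Szekeres theorem, $2t$ of them appear in the order of their blocks or in the reverse order. Cut this subpath between the $t$th and $(t+1)$st of these vertices and contract its two parts. Absorbing the intervening blocks into the $2t$ chosen blocks gives $\SF_t$, a contradiction.

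By K\H{o}nig's theorem, the bipartite graph has a vertex cover of size less than $8t^2$. Let $X_0$ be the set of outside vertices in this cover, and keep only a longest run of consecutive blocks not in the cover. Then:
\begin{itemize}
\item[$(*)$] for every block $D_i$ except the first and the last, all neighbours in $G'$ of its vertices lie in $D_{i-1}\cup D_i\cup D_{i+1}\cup X_0$.
\end{itemize}
This property also survives passage to subsets.

Third, colour each remaining pair $z<z'$ by the set of vertices of $X_0$ with a neighbour in $[z,z')$. Pass to a subset on which the colour is a constant set $X$. Now $(*)$ holds with $X$ in place of $X_0$, and every vertex of $X$ is adjacent to every block. Two vertices in $X$ would give $\SF_t$, so $|X|\le1$.

Let $J$ be the graph induced by the final blocks $D_1,\ldots,D_\ell$. Call a vertex of $J$ a \emph{joint} if no edge of $J$ has one end before it and the other after it. We claim that any $4t$ consecutive blocks among $D_2,\ldots,D_{\ell-1}$ contain a joint.

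Suppose not. Direct the edges of $J$ forwards. Merge all vertices of $J$ before these $4t$ blocks into a source, and all those after them into a sink. The source and the sink are not adjacent. No other single vertex meets all directed paths between them, since we can follow $P$ and use an edge which jumps over that vertex. By Menger's theorem, there are two internally disjoint directed paths from the source to the sink. Each visits the $4t$ blocks in order and meets each in a nonempty subpath. As a block is connected, it can be partitioned into two adjacent connected sets, one containing each subpath. We obtain a ladder minor with $4t$ rungs and a marked vertex in at least one end of each rung. On $2t$ rungs this end lies on the same rail. Contract that rail to a path on these $2t$ ends, and contract the other rail to two vertices, one for the first $t$ of these rungs and one for the last $t$. This gives $\SF_t$ and proves the claim.

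For large $\ell$ we can thus choose joints $x_0<\cdots<x_m$ in $D_2\cup\cdots\cup D_{\ell-1}$ with a whole block strictly between any two of them. This gives (C1), with every cell meeting $Z$. By $(*)$, an edge of $G'-X$ with an end in $(x_0,x_m)$ belongs to $J$. It jumps over no $x_i$, which gives (C2).
\end{proof}

We next describe how a Hamiltonian path can start inside a chain.

\begin{lemma}\label{lem:parity}
Let $x_0,\ldots,x_m$ and $X$ form a chain with $m\ge\max\{t,7\}$. Let $R$ be a Hamiltonian path of $G'$ from $u\in C_4$ to $u'\notin[x_0,x_m]\cup X$. Then the chain has a hub $h$. Moreover, there are an interval $M\subseteq[x_0,x_m]$ and a component $K$ of $G'-h-M$ containing $u'$ such that:
\begin{enumerate}
\item on $R$, the vertex $h$ has a neighbour in $M$ and no neighbour in $K$;
\item the vertices of $K$ form a final segment of $R$, and the vertex just before this segment lies in $M$.
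\end{enumerate}
\end{lemma}

\begin{proof}
A hub has only two neighbours on $R$. Choose $i\in\{1,2,3\}$ and $j\in\{5,6,7\}$ so that $C_i$ and $C_j$ contain neither of them, and put $M=[x_i,x_{j-1}]$.

The cell $C_i$ is nonempty and contains no end of $R$, and $R$ can leave it only to $x_{i-1}$ or $x_i$. Each component of $R[C_i]$ therefore extends to a subpath of $R$ joining these two vertices. As $R$ has no cycle, there is just one component, and $x_{i-1}x_i$ is not an edge of $R$. Hence exactly one edge of $R$ joins $x_i$ to $[x_{i-1},x_i)$. Similarly, exactly one joins $x_{j-1}$ to $(x_{j-1},x_j]$. By (C2), these are the only edges of $R-X$ leaving $M$.

The number of edges of $R$ leaving a vertex set has the same parity as the number of ends of $R$ in the set. The set $M$ contains $u$ but not $u'$. So there is a hub $h$, and exactly one of its two neighbours on $R$ lies in $M$. Let $a$ be the other one.

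Let $L_1$ and $L_2$ be the components of $G'-h-M$ containing $[x_0,x_i)$ and $(x_{j-1},x_m]$, respectively. Suppose $L_1=L_2$, and take a shortest path in this component between the two intervals. Its interior avoids $[x_0,x_m]$, and by (C2) its ends are $x_0$ and $x_m$. With the subpath of $P$ from $x_0$ to $x_m$, it forms a cycle which avoids $h$ and runs through all the cells. By (C1) this gives $\DW_t$. Hence $L_1\ne L_2$.

Exactly one edge of $R$ joins $L_1$ to $M$, and the only other edge of $R$ that can leave $L_1$ is $ah$. By parity, exactly one of $a\in L_1$ and $u'\in L_1$ holds. The same is true of $L_2$. Thus one of the two components, say $K$, contains $u'$ and not $a$. This proves (1). The only edge of $R$ leaving $K$ goes to $M$, which proves (2).
\end{proof}

\begin{theorem}\label{thm:structure}
For every $t\ge3$ there is a number $s(t)$ such that every graph with a fork of order $s(t)$, of any length, contains $\DW_t$ or $\SF_t$ as a minor.
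\end{theorem}

\begin{proof}
Let $m=\max\{t,7\}$, $N=N(t,2m+1)$ and $s(t)=2N$. Suppose the fork fixed above has order $2N$. Take the shortest initial segment of $P$ containing $N$ vertices of one of $U,U'$. The rest of $P$ contains at least $N$ vertices of the other. By Lemma~\ref{lem:chain}, there are two chains of length $2m+1$ on disjoint intervals, one with every cell meeting $U$ and the other with every cell meeting $U'$.

Each chain contains two subchains of length $m$ on disjoint intervals. Keep one which avoids the hub of the other chain. We obtain chains on disjoint closed intervals $I$ and $I'$, and neither has a hub in $I\cup I'$. Choose $u\in U$ in the fourth cell of $I$ and $u'\in U'$ in the fourth cell of $I'$. Let $R$ be a Hamiltonian path of $G'$ from $u$ to $u'$. Apply Lemma~\ref{lem:parity} to $I$ and $R$ to obtain $h,M,K$. Apply it to $I'$ and the reverse of $R$ to obtain $h',M',K'$.

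The interval $I'$ is connected, avoids $h$ and $M$, and contains $u'$. Hence $I'\subseteq K$. On $R$, the vertex $h'$ has a neighbour in $M'\subseteq K$, while $h$ has no neighbour in $K$. So $h'\ne h$. Since $h'\notin M$ and $h'$ is adjacent to $K$, we have $h'\in K$. By Lemma~\ref{lem:parity}(2), the part of $R$ strictly between $h$ and $h'$ meets $M$. By symmetry it also meets $M'$.

This part of $R$ contains a path from $I$ to $I'$ whose interior avoids both intervals. The path avoids both hubs, so by (C2) it joins an end of $I$ to an end of $I'$. Together with the subpaths of $P$ on $I$ and $I'$, it gives a path of $G'-\{h,h'\}$ which runs through the $m$ cells of $I$ and then the $m$ cells of $I'$. By (C1), this path, the two hubs and $Q$ give $\SF_t$, a contradiction.
\end{proof}

\begin{theorem}\label{thm:minor}
Let $\mathcal G$ be a minor-closed class.
\begin{enumerate}
\item If $\mathcal G$ omits some double wheel and some split fan, then TSP($k$) can be solved on $\mathcal G$ in $2^{O(k)}n$ time for all $k\ge2$, where the implied constant depends only on $\mathcal G$.
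\item Otherwise, for every $k\ge2$, every deterministic algorithm for TSP($k$) on $\mathcal G$ reads $\Omega(n^2)$ entries of $q$ for infinitely many $n$, even with $0$-$1$ costs.
\end{enumerate}
\end{theorem}

\begin{proof}
In case (1), there is a $t$ such that no graph of $\mathcal G$ has $\DW_t$ or $\SF_t$ as a minor. Graphs excluding a fixed planar minor have bounded treewidth~\cite{RS}. By Theorem~\ref{thm:structure}, $\phi_k(G)<s(t)$ for all $G\in\mathcal G$ and all $k$. So Theorem~\ref{thm:main} applies with constant $w$ and $s$. In case (2), $\mathcal G$ contains all double wheels or all split fans, and Corollary~\ref{cor:obs} applies.
\end{proof}

For example, part (1) covers the graphs with no $K_{2,r}$ minor for fixed $r$, and the graphs which become a disjoint union of cacti after deleting one vertex. Halin graphs are not minor-closed, and their minors include every split fan. To see this, take a path on $2t$ vertices with one leaf above and one below each vertex, and add the outer cycle. Then contract the upper leaves to one vertex and the lower leaves to two. Thus Corollary~\ref{cor:halinalg} does not extend to minors of Halin graphs, even for $k=2$.

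\section{Conclusions}

We have solved TSP($k$) in $(ws^k)^{O(w)}n$ time on graphs of treewidth at most $w$ with $\phi_k\le s$, where $s\ge2$. For fixed $k$, deterministic algorithms and costs given by a table, this determines exactly which definable classes of bounded treewidth and which minor-closed classes admit linear time.

Two quantitative questions remain open. For min-plus circuits on Halin graphs, the best base of the exponential in $k$ is finite and at least $1.5$, but we have not determined it. Also, our bound $s(t)$ comes from Ramsey's theorem, and a more economical proof would improve the constant in Theorem~\ref{thm:minor}.

\begin{thebibliography}{99}

\bibitem{Aggarwal} A.~Aggarwal, D.~Coppersmith, S.~Khanna, R.~Motwani and B.~Schieber. The angular-metric traveling salesman problem. \emph{SIAM J. Comput.}, 29:697--711, 2000.

\bibitem{Bellitto} T.~Bellitto, S.~Li, K.~Okrasa, M.~Pilipczuk and M.~Sorge. The complexity of connectivity problems in forbidden-transition graphs and edge-colored graphs. arXiv:2009.12892.

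\bibitem{Meta} H.~L. Bodlaender, F.~V. Fomin, D.~Lokshtanov, E.~Penninkx, S.~Saurabh and D.~M. Thilikos. (Meta) Kernelization. \emph{J. ACM}, 63(5), 2016.

\bibitem{CNP} G.~Cornu\'ejols, D.~Naddef and W.~R. Pulleyblank. Halin graphs and the travelling salesman problem. \emph{Math. Programming}, 26:287--294, 1983.

\bibitem{Courcelle} B.~Courcelle. The monadic second-order logic of graphs. I. Recognizable sets of finite graphs. \emph{Inform. and Comput.}, 85:12--75, 1990.

\bibitem{Cygan} M.~Cygan et al. \emph{Parameterized Algorithms}. Springer, 2015.

\bibitem{GLN} P.~Gallot, N.~Lhote and L.~T.~D. Nguyen. The structure of polynomial growth for tree automata/transducers and MSO set queries. arXiv:2501.10270.

\bibitem{GW} F.~Gurski and E.~Wanke. The tree-width of clique-width bounded graphs without $K_{n,n}$. In \emph{Proc. WG}, 2000.

\bibitem{Jager} G.~J\"ager and P.~Molitor. Algorithms and experimental study for the traveling salesman problem of second order. In \emph{Proc. COCOA}, 2008.

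\bibitem{KW} V.~Kaibel and S.~Weltge. A short proof that the extension complexity of the correlation polytope grows exponentially. \emph{Discrete Comput. Geom.}, 53:397--401, 2015.

\bibitem{Korhonen} T.~Korhonen. A single-exponential time 2-approximation algorithm for treewidth. In \emph{Proc. FOCS}, 2021.

\bibitem{LMS} D.~Lokshtanov, D.~Marx and S.~Saurabh. Known algorithms on graphs of bounded treewidth are probably optimal. arXiv:1007.5450.

\bibitem{MRC} R.~K. Martin, R.~L. Rardin and B.~A. Campbell. Polyhedral characterization of discrete dynamic programming. \emph{Oper. Res.}, 38:127--138, 1990.

\bibitem{RS} N.~Robertson and P.~D. Seymour. Graph minors. V. Excluding a planar graph. \emph{J. Combin. Theory Ser. B}, 41:92--114, 1986.

\bibitem{WP} B.~Woods and A.~Punnen. A class of exponential neighbourhoods for the quadratic travelling salesman problem. arXiv:1705.05393.

\bibitem{WPS} B.~Woods, A.~Punnen and T.~Stephen. A linear time algorithm for the $3$-neighbour Travelling Salesman Problem on a Halin graph and extensions. arXiv:1504.02151.

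\end{thebibliography}

\end{document}
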